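# Attaining the Least Overlap of Smooth Basis Functions via Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many basis functions of a local approximation scheme must be nonzero at one point if the scheme is to be smooth. We call this number the overlap. Among locally supported families on $\mathbb R^d$ that reproduce affine functions and belong to $W^{s,q}$ ($s\ge1$ an integer, $1\le q\le\infty$), the least overlap is exactly $d+1+\min\{d,\lfloor(s-1)q\rfloor\}$. For $C^1$ and for $C^\infty$ families it is $2d+1$. On every quasi-uniform node set in $\mathbb R^d$, these values are attained by non-negative basis functions that are uniformly stable and have error bounds of optimal order. We obtain them by thinning maximum-entropy basis functions whose prior has generic weights. On an arbitrary finite node set, the method gives non-negative basis functions with overlap at most $2d+1$ that are $C^\infty$ in the interior of the convex hull and arbitrarily close in $H^1$ to the finite elements of a given regular triangulation. If polynomials of degree $k$ are to be reproduced and negative values are allowed, the least overlap of a local $C^k$ or $C^\infty$ family is $\binom{k+d}{d}+d$. The constants in the estimates are not made explicit.

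**Key words.** maximum entropy, convex approximation, meshfree methods, overlap, covering dimension

**AMS subject classifications.** 65N30, 41A63, 65D05, 90C25, 46E35

## 1. Background and formulation.

Let $x^i$ $(i\in I)$ be distinct nodes in $\mathbb R^d$, and let a function $u$ be approximated by

$$u^h(x)=\sum_i p_i(x)u_i. \tag{1.1}$$

The basis functions $p_i$ form a *convex approximation scheme* [2] if

$$p_i(x)\ge0,\qquad \sum_i p_i(x)=1,\qquad \sum_i p_i(x)x^i=x. \tag{1.2}$$

The hat functions of a triangulation are the standard example. At most $d+1$ of them are nonzero at a point, but their gradients jump between elements. Maximum-entropy basis functions [2, 18] satisfy (1.2) and can be smooth. Sukumar and Wets [19] studied their continuity for a general prior weight function, and observed that a compactly supported prior leads to sparse system matrices.

Smoothness increases the number of neighbors. If $N$ basis functions are nonzero at a quadrature point, that point contributes $N^2$ entries to a Galerkin matrix, and assembly is a recognized expense of meshfree methods [16]. The cell-based approximants of [13, 14] address this with priors supported on a few rings of elements. In this paper, we ask how small $N$ can be made by the best choice of prior, or by any other method.

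**1.1. Overlap and regularity.** The largest number of basis functions that are nonzero at one point will be called the *overlap*. Reproducing all polynomials of degree $k$ requires overlap at least

$$n_k=\binom{k+d}{d}.$$

In one variable, this count underlies the theory of shortest-support bases [4, 9]. In two variables, minimal supports have been studied within given spline spaces [6]. The usual $C^1$ constructions are far from the bound $n_1=d+1$. Quadratic tensor-product B-splines have overlap $3^d$, and every scheme that gains smoothness by passing to quadratic precision has overlap at least $n_2$. We are not aware of an earlier multivariate result that identifies the least overlap in terms of regularity.

We prove that the least overlap of a local scheme on $\mathbb R^d$ with linear precision and regularity $W^{s,q}$ is

$$d+1+\min\{d,\lfloor(s-1)q\rfloor\}. \tag{1.3}$$

Here $s\ge1$ is an integer, $1\le q\le\infty$, and $0\cdot\infty=0$. Thus, in three dimensions, $H^2$ regularity requires six neighbors, $C^1$ regularity requires seven, and seven suffice for $C^\infty$. The lower bound (Theorem 2.2) holds for functions of any sign and any number of degrees of freedom. The upper bound (Theorem 2.9) is attained by a stable convex scheme on every quasi-uniform node set. Theorem 2.6 treats arbitrary finite node sets, including the boundary of their convex hull, and Theorem 2.11 treats higher precision.

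The lower bound is in the spirit of Lebesgue's covering theorem [11] and of the multiple covers of Ostrand [15]. The integer part in (1.3) has the same origin as in the homotopy theory of Sobolev maps [20].

**1.2. Variational formulation and thinning.** Given a prior $m_i(x)\ge0$, the maximum-entropy basis functions minimize $\sum_i p_i\ln(p_i/m_i(x))$ subject to (1.2). If $x$ is interior to $\operatorname{con}\{x^i\mid m_i(x)>0\}$, then [2, 19]

$$p_i(x)=\frac{m_i(x)e^{-\lambda\cdot(x^i-x)}}{Z},\qquad Z=\sum_l m_l(x)e^{-\lambda\cdot(x^l-x)}, \tag{1.4}$$

where $\lambda$ minimizes $\ln Z$. The Hessian of $\ln Z$ is positive definite, so $p$ is as smooth as the prior near such a point.

We switch off the nodes that are not needed as follows. Put $a(x)=(1,x)$, $a_i=a(x^i)$ and $b_i=p_ia_i$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a threshold $\eta>0$, let

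$$\begin{gathered}G=\sum_i b_ib_i^T,\qquad \sigma_i=b_i^TG^{-1}b_i,\qquad \chi_i=\chi(\sigma_i/\eta),\\ G_\chi=\sum_i\chi_ib_ib_i^T,\qquad w_i=b_i^TG_\chi^{-1}\sum_l(1-\chi_l)b_l.\end{gathered} \tag{1.5}$$

The $\sigma_i$ are the leverage scores of linear regression [10]. We say that node $i$ is *retained* if $\sigma_i>\eta$, and define the *thinned* basis functions by

$$\tilde p_i=\chi_i(1+w_i)p_i. \tag{1.6}$$

The reason that few nodes are retained is simple. For the prior $m_i=e^{-\beta c_i}$, we have $\ln p_i=\Lambda(x^i)-\beta c_i$ with $\Lambda$ affine. When $\beta$ is large, two values $p_l$ and $p_i$ are comparable only if the slope of $\Lambda$ nearly satisfies a linear equation. For generic heights $c_i$, at most $d$ independent equations of this kind hold together. Beyond $d+1$ nodes that span, each retained node costs one such equation, which gives $2d+1$.

The limit $\beta\to\infty$, in which Delaunay elements appear, is due to Arroyo and Ortiz [2]. The use of small weights to avoid degenerate simplices comes from [7], and their selection by the local lemma from [5].

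## 2. Least overlap of the basis functions.

We begin with the lower bound. The closed ball with center $x$ and radius $R$ is denoted by $\mathbb B(x,R)$. Standard facts on Sobolev functions are taken from [8].

**Definition 2.1** (overlap, precision and locality). *Let $p=(p_i)$ be a family of measurable functions on an open set $\Omega\subset\mathbb R^d$, such that each compact subset of $\Omega$ meets finitely many of their supports. The overlap $N(p)$ is the essential supremum of $\#\{i\mid p_i(x)\ne0\}$. The family has precision $k$ if every polynomial of degree at most $k$ is of the form (1.1). It is local if, for some $R$, each $p_i$ vanishes outside a ball $\mathbb B(\xi^i,R)$, and $\Omega$ contains a ball of radius greater than $R$.*

For continuous $p_i$, the set where more than $N$ of them are nonzero is open. The essential supremum is then the maximum over all points.

**Theorem 2.2** (lower bound). *Let $p$ be a local family with precision $k$.*

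(a) *If all $p_i\in C^k(\Omega)$, then $N(p)\ge n_k+d$.*

(b) *If all $p_i\in W^{s,q}_{\rm loc}(\Omega)$, where $s\ge k$ is an integer and $1\le q\le\infty$, then $N(p)\ge n_k+\min\{d,\lfloor(s-k)q\rfloor\}$.*

*Proof.* Write $N=N(p)$. We may work on a ball $U=\mathbb B(0,R+3\epsilon)\subset\Omega$, with finitely many functions. Let $J_i=(\partial^\alpha p_i)_{|\alpha|\le k}\in\mathbb R^{n_k}$. Let $W(x)$ be the square matrix whose columns are the corresponding vectors of derivatives of the monomials of degree at most $k$. Its inverse is bounded on $U$, and precision $k$ gives $W=\sum_iJ_iv_i^T$ with constant vectors $v_i$.

If fewer than $n_k$ of the numbers $|J_i(x)|$ are at least $\kappa$, then $W(x)$ lies within $\kappa\sum_i|v_i|$ of a singular matrix. This is impossible for small $\kappa>0$. Fix such a $\kappa$, and put

$$g_i=\min\{1,|J_i|/\kappa\}.$$

Almost everywhere, at least $n_k$ of the $g_i$ equal $1$. The gradient of a Sobolev function vanishes almost everywhere on each level set, so $J_i=0$ almost everywhere on $\{p_i=0\}$. Hence at most $N$ of the $g_i$ are nonzero. It follows that $N\ge n_k$, and that almost everywhere

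$$\#\{i\mid 0<g_i(x)<1\}\le N-n_k. \tag{2.1}$$

Define $F=\sum_ig_i\xi^i/\sum_ig_i$. By locality, $|F(x)-x|\le R$.

In case (a), the $g_i$ are continuous and these statements hold throughout the interior of $U$. For $|y|\le\epsilon$, the map $x\mapsto y+x-F(x)$ sends $\mathbb B(0,R+\epsilon)$ into itself. By Brouwer's theorem it has a fixed point, so the range of $F$ contains $\mathbb B(0,\epsilon)$. By (2.1), this ball is covered by smooth images of finitely many faces of a cube, each of dimension at most $N-n_k$. Hence $N-n_k\ge d$.

In case (b), let $t=\min\{d,\lfloor(s-k)q\rfloor\}$ and suppose that $N-n_k<t$. Then $t\ge1$. On almost every translate of a coordinate $t$-plane, the preceding statements hold almost everywhere and $J_i\in W^{s-k,q}$. Since $(s-k)q\ge t$, the Sobolev embedding on that plane gives $J_i\in W^{1,t}$.

Choose such a plane that cuts $U$ in a ball $V$ of radius greater than $R+2\epsilon$, and take the center of $V$ as origin. Let $F'$ be the orthogonal projection of $F|_V$ onto the plane. Then $F'\in W^{1,t}(V)$ and $|F'(x)-x|\le R$. Because $\nabla g_i=0$ almost everywhere on $\{g_i=0\}\cup\{g_i=1\}$, (2.1) gives $\det\nabla F'=0$ almost everywhere.

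Let $\hat F=x+\zeta\,(F'-x)$, where the smooth cutoff $0\le\zeta\le1$ equals $1$ for $|x|\le R+\epsilon$ and vanishes near the boundary of $V$. For smooth $\psi$ supported in $\{|y|<\epsilon\}$,

$$\int_V\psi(\hat F)\det\nabla\hat F\,dx=\int\psi\,dy.$$

This is the degree formula for smooth maps that equal the identity near the boundary, and it extends to $\hat F$ by mollification in $W^{1,t}$. However, $\psi(\hat F(x))\ne0$ forces $|x|<R+\epsilon$, where the determinant vanishes. Taking $\int\psi=1$ gives a contradiction. □

We now collect the tools for the constructions. In the next two lemmas, $(b_i)$ is any absolutely summable family that spans $\mathbb R^{\bar n}$. The numbers $\sigma_i$, $\chi_i$, $w_i$ in (1.5) do not change when one invertible linear map is applied to all the $b_i$.

**Lemma 2.3** (thinning). *Suppose that*

$$\sum_{l:\ \sigma_l<2\eta}\sqrt{\sigma_l}\le\tfrac14. \tag{2.2}$$

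*Then $G_\chi\ge\frac{15}{16}G$, $|w_i|\le\frac12$, and $\sum_i\chi_i(1+w_i)b_i=\sum_ib_i$. In particular, thinning a convex scheme gives a convex scheme with $\tilde p_i\le\frac32p_i$, in which only retained nodes contribute.*

*Proof.* Normalize so that $G$ is the identity. Then $|b_i|=\sqrt{\sigma_i}\le1$. By (2.2), $\|G-G_\chi\|\le\frac1{16}$ and $|\sum_l(1-\chi_l)b_l|\le\frac14$, whence $|w_i|\le\frac4{15}$. Finally, $\sum_i\chi_iw_ib_i=\sum_l(1-\chi_l)b_l$. □

An index set $B$ is called a *basis* if $(b_i)_{i\in B}$ is a basis. We then write $b_l=\sum_{i\in B}\gamma^B_{li}b_i$.

**Lemma 2.4** (partners). (a) *For every basis $B$, $\sigma_l\le|\gamma_l^B|^2=\sum_{i\in B}(\gamma^B_{li})^2$.*

(b) *Let $I_0$ be a finite index set that contains a basis $\tau$ and all retained indices. Let $A\subset\tau$, possibly empty, be such that $|\gamma^\tau_{li}|\le\eta^{1/2}\bar n^{-3/2}$ for $l\in I_0\setminus A$ and $i\in A$. Then there is a basis $B$, $A\subset B\subset I_0$, such that every retained $l\notin B$ has a partner $i\in B\setminus A$ with*

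$$\sqrt{\eta/\bar n}\le|\gamma^B_{li}|\le1. \tag{2.3}$$

*Proof.* Part (a) follows from $G\ge\sum_{i\in B}b_ib_i^T$. For (b), choose $B$ to maximize $|\det(b_i)_{i\in B}|$ subject to $A\subset B\subset I_0$. Let $l\in I_0\setminus B$. By Cramer's rule, $|\gamma^B_{li}|\le1$ for $i\in B\setminus A$. For $i\in A$, comparing the coordinates of $b_l$ in the two bases gives

$$\gamma^\tau_{li}=\gamma^B_{li}+\sum_{i'\in B\setminus A}\gamma^B_{li'}\gamma^\tau_{i'i},$$

so $|\gamma^B_{li}|\le\sqrt{\eta/\bar n}$. If $\sigma_l>\eta$, then by (a) some coordinate exceeds $\sqrt{\eta/\bar n}$ in modulus, and its index cannot be in $A$. □

By a *forest* we mean a set $F$ of $d+1$ pairs $(l,i)$ of indices that are the edges of a graph without cycles. The $d+1$ vectors $x^l-x^i$ are linearly dependent. For each $F$, fix numbers $\nu_{li}$ with $\max|\nu_{li}|=1$ and $\sum_F\nu_{li}(x^l-x^i)=0$, and put

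$$L_F(c)=\sum_{(l,i)\in F}\nu_{li}(c_l-c_i).$$

**Lemma 2.5** (ties). (a) *$L_F(c)$ is unchanged when an affine function of $x^i$ is added to $c_i$. Some coefficient of the linear form $L_F$ has modulus at least $1/(d+1)$.*

(b) *Let $\ln z_i=\Lambda(x^i)-\beta c_i$ with $\Lambda$ affine. If $|\ln(z_l/z_i)+y_{li}|\le\Delta$ for all $(l,i)\in F$, then*

$$\Big|\beta L_F(c)-\sum_F\nu_{li}y_{li}\Big|\le(d+1)\Delta.$$

*Proof.* The first assertion follows from the choice of $\nu$, and (b) follows from it by summation. For the second assertion, delete an edge $(l,i)$ with $|\nu_{li}|=1$. The component of $l$ then has at most $d+1$ vertices, and the coefficients of $L_F$ at these vertices sum to $\nu_{li}$. □

Our first construction needs no hypothesis on the spacing of the nodes. Let $T$ be a triangulation, with hat functions $\varphi_i$. We identify a simplex $\tau$ with its set of vertices, and write $\varphi^\tau_i$ for the affine extension of $\varphi_i|_\tau$. The triangulation is *regular* if there are heights $c_i$ such that, for every $d$-simplex $\tau$,

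$$\bar c_l:=c_l-\sum_{i\in\tau}c_i\varphi_i^\tau(x^l)>0\qquad(l\notin\tau). \tag{2.4}$$

Note that $\bar c_l=0$ for $l\in\tau$. A generic small perturbation of $c_i=|x^i|^2$ shows that every finite node set with full-dimensional convex hull has a regular triangulation using all the nodes. The *two-ring* of node $i$ is the union of the simplices that contain $i$ or a neighbor of $i$.

**Theorem 2.6** (arbitrary finite node sets). *Let the convex hull $D$ of $n$ nodes have non-empty interior, and let $T$ be a regular triangulation of $D$ with all nodes as vertices. There is a constant $C$, depending on the nodes and on $T$, such that for each $\beta\ge C$ there is a convex scheme $\tilde p$ on $D$ with the following properties.*

(a) *Each $\tilde p_i$ is $C^\infty$ in the interior of $D$, and Lipschitz on $D$ with constant $C$.*

(b) *At most $2d+1$ of the $\tilde p_i$ are nonzero at any point, and $\tilde p_i$ vanishes outside the two-ring of node $i$.*

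(c) *$\tilde p=\varphi$ at all points farther than $C/\beta$ from the $(d-1)$-faces of $T$. The $\tilde p_i$ are linearly independent, and $\|\tilde p_i-\varphi_i\|_{W^{1,t}(D)}\le C\beta^{-1/t}$ for $1\le t<\infty$.*

*Proof.* Constants are independent of $x$ and $\beta$.

*Step 1: the prior.* The inequalities (2.4) are strict, so by Lemma 2.5(a) we can arrange that $L_F(c)\ne0$ for all forests. Let $g_i$ be the sum of the hat functions of $i$ and its neighbors. It equals $1$ on every simplex containing $i$, and vanishes outside the two-ring.

Choose levels $\zeta_i\in(0,1)$ such that, on a face of $T$ with $j$ vertices, no $j$ of the equations $g_i=\zeta_i$ hold together. Almost every choice works, since the $g_i$ are affine on that $(j-1)$-dimensional face. For small $\kappa>0$, we claim that the sets

$$S(x)=\{i\mid|g_i(x)-\zeta_i|\le\kappa\},\qquad A(x)=\{i\mid\varphi_i(x)\ge\kappa\}$$

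satisfy

$$\#S(x)\le\#A(x)-1\qquad(x\in D). \tag{2.5}$$

Otherwise, let $\kappa\to0$ along a sequence of counterexamples with fixed $S$ and $A$. A limit point lies on the face $A$ and satisfies $g_i=\zeta_i$ for $i\in S$, contrary to the choice of levels.

Fix such a $\kappa<\min_i\min\{\zeta_i,1-\zeta_i\}$. Take smooth $\psi_i:\mathbb R^d\to[0,1]$ with $\psi_i=1$ where $g_i\ge\zeta_i+\kappa$ and $\psi_i=0$ where $g_i\le\zeta_i-\kappa$. Since $g_i$ is Lipschitz, there is a $\kappa'>0$ such that $\psi_i(x)=1$ for every vertex $i$ of every simplex within distance $\kappa'$ of $x$. We use the prior

$$m_i=\psi_ie^{-\beta c_i}.$$

In the interior of $D$, formula (1.4) applies. Thus $p$ is smooth there, and $p_i=\psi_iz_i$ with $\ln z_i=\Lambda(x^i)-\beta c_i$, where the affine function $\Lambda$ depends on $x$. We thin $p$ with $\eta=1/(32n^2)$, for which (2.2) holds automatically. The result $\tilde p$ is a smooth convex scheme in the interior of $D$, with the stated supports.

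*Step 2: two estimates.* Let $x$ be an interior point of $D$ in the $d$-simplex $\tau$. Comparing the objective at $p$ and at $\varphi$ gives

$$\beta\sum_lp_l\bar c_l-\ln n\le\beta\sum_lp_l\bar c_l+\sum_lp_l\ln(p_l/\psi_l)\le\sum_l\varphi_l\ln\varphi_l\le0.$$

Also $\varphi_i-p_i=\sum_{l\notin\tau}p_l\varphi_i^\tau(x^l)$ for $i\in\tau$. Hence

$$|p-\varphi|\le C/\beta. \tag{2.6}$$

Next, $f=\Lambda-\beta\sum_ic_i\varphi_i$ is concave on $D$, and $f(x^l)=\ln z_l$. It is non-positive on $D\cap\mathbb B(x,\kappa')$, because $z_i=p_i\le1$ at the relevant vertices. Moreover,

$$f(x)=\sum_lp_l\ln z_l+\beta\sum_lp_l\bar c_l\ge-\ln n.$$

Concavity along segments from $x$ now gives $f\le C$ on $D$. Thus $z_l\le C$ for all $l$.

*Step 3: the overlap.* Let $A=A(x)$ and take $\beta$ large. By (2.6), $\kappa/2\le p_i\le1$ for $i\in A$. For $l\notin A$ and $i\in A$, the number $\gamma^\tau_{li}=p_l\varphi^\tau_i(x^l)/p_i$ is zero if $l\in\tau$, and has modulus at most $C/\beta$ otherwise. Lemma 2.4(b) therefore applies. Assign one partner to each retained node outside $B$, and let $j$ be the number of these nodes.

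Form one class from $A$, and one from each $i\in B\setminus A$ together with the nodes assigned to it. The quotient $\gamma^B_{li}p_i/p_l$ depends only on the nodes involved, so it takes finitely many values. By (2.3), the values of $p$ within each class are therefore positive and have ratios at most $C$.

Spanning trees of the classes have $\#A-1+j$ edges in total. After the nodes of $S(x)$ are deleted from the classes, new spanning trees still have at least $j$ edges, by (2.5). Each remaining node has $\psi_l(x)=1$, so $p_l=z_l$. If $j\ge d+1$, Lemma 2.5(b) with $y=0$ gives a forest with $\beta|L_F(c)|\le C$. This is false for large $\beta$. Hence at most $2d+1$ nodes are retained.

*Step 4: the Lipschitz bound.* We use the following consequence of Cramer's rule and the Cauchy–Binet formula [3]. If $v_l\ge0$ and $M=\sum_lv_la_la_l^T$ is invertible, then the matrix with rows $v_ia_i^TM^{-1}$ is a convex combination of the inverses of the nonsingular matrices $(a_i)_{i\in B}$, padded with zero rows. In particular, it is bounded independently of $v$.

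Let a dot denote differentiation in a unit direction. Differentiating the constraints gives, with $v=p$,

$$\dot p_i=z_i\dot\psi_i+p_ia_i^TM^{-1}\Big(\dot a(x)-\sum_lz_l\dot\psi_la_l\Big).$$

So $|\dot p|\le C$. Next,

$$p_i\dot\sigma_i=2\sigma_i\dot p_i-2\sum_l(p_i^2a_i^TG^{-1}a_l)(b_i^TG^{-1}b_l)\dot p_l.$$

The first factor in the sum is bounded (take $v_l=p_l^2$), and the second has modulus at most $1$. Hence $p_i|\dot\chi_i|\le C$, and the numbers

$$\xi_i=p_i(1+w_i)\dot\chi_i+\chi_i(1+2w_i)\dot p_i$$

are bounded. Differentiating (1.6), and using $\sum\tilde p_ia_i=\sum p_ia_i$, yields

$$\dot{\tilde p}_i=\xi_i+\sum_l(\chi_ip_i^2a_i^TG_\chi^{-1}a_l)(\dot p_l-\xi_l).$$

This is bounded (take $v_l=\chi_lp_l^2$). Thus $\tilde p$ has a Lipschitz extension to $D$, and (1.2) and (b) persist in the limit.

Finally, suppose that $\varphi_i(x)\ge C_1/\beta$ for all $i\in\tau$, with $C_1$ large. By (2.6) and Lemma 2.4(a), $\sigma_l\le C/C_1^2\le\eta$ for $l\notin\tau$. Only vertices of $\tau$ are then retained, so $\tilde p(x)=\varphi(x)$. This and (a) give (c). □

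As in every convex scheme, the functions of interior nodes vanish on the boundary of $D$. Homogeneous Dirichlet conditions can therefore be imposed directly, and by (c) the $H^1$ error bounds for finite elements on $T$ carry over with an arbitrarily small loss. By Theorem 2.2, the number $2d+1$ cannot be lowered once the two-rings are small enough for locality.

To obtain constants independent of the nodes, and to reach the intermediate values in (1.3), we make the following assumption.

**Assumption 2.1** (quasi-uniform nodes). *For some $h>0$ and $\theta\in(0,1]$, distinct nodes are at least $\theta h$ apart, and every point of $\mathbb R^d$ is within $h$ of a node.*

In the proofs we scale to $h=1$. Given weights $\omega_i\in[0,\theta^2/2]$, put

$$c_i=|x^i|^2-\omega_i,\qquad \pi_i(y)=|y-x^i|^2-\omega_i.$$

For precision $k$, let $a(x)\in\mathbb R^{n_k}$ be the vector of monomials of degree at most $k$, and $a_i=a(x^i)$. Given $R$, let $Y_{li}$ consist of $0$ and the numbers $\ln|\alpha|$, where $\alpha\ne0$ is the coefficient of $a_i$ in the expansion of $a_l$ in some basis $(a_{i'})_{i'\in B}$, with $i\in B$ and the nodes of $B\cup\{l\}$ having diameter at most $2R$.

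**Proposition 2.7** (generic weights). *Under Assumption 2.1 with $h=1$, there is an $\epsilon=\epsilon(d,\theta,k,R)>0$ with the following property. For every $\beta>0$, the weights can be chosen so that*

$$\Big|\beta L_F(c)-\sum_F\nu_{li}y_{li}\Big|\ge\beta\epsilon \tag{2.7}$$

*for every forest whose nodes have diameter at most $2R$, and all $y_{li}\in Y_{li}$.*

*Proof.* Take the weights independent and uniformly distributed. By Lemma 2.5(a), each inequality fails with probability at most $P=4(d+1)\epsilon/\theta^2$. By the separation of the nodes, each shares a weight with at most $Q=Q(d,\theta,k,R)$ others. The Lovász local lemma [1] states that any finite number of such failures can be avoided if $eP(Q+1)\le1$, which holds for small $\epsilon$. Each inequality defines a closed subset of the compact space $[0,\theta^2/2]^I$, so all can be satisfied together. □

Until the end of the proof of Theorem 2.9, take $k=1$, $R=20$, and weights as in Proposition 2.7. The letter $C$ denotes constants that depend on $d$ and $\theta$ but *not on $\beta$*. We write $f\asymp g$ for $C^{-1}g\le f\le Cg$.

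**Proposition 2.8** (the triangulation). *The weighted Delaunay subdivision is a triangulation $T$ that has every node as a vertex, with simplices of diameter at most $4$. If $x$ lies in the $d$-simplex $\tau$, then*

$$|\nabla\varphi_i^\tau|\le C\quad(i\in\tau),\qquad 1+|x^l-x|^2\le C\bar c_l\quad(l\notin\tau). \tag{2.8}$$

*Proof.* The cells are the convex hulls of the sets of nodes that minimize $\pi_i(y)$, for $y\in\mathbb R^d$ [7]. Since $\min_i\pi_i(y)\le1$, such nodes lie in $\mathbb B(y,2)$. Node $i$ is the only minimizer at $y=x^i$, so it is a vertex.

Let $x$ lie in a $d$-dimensional cell with center $y$. Put $\bar c_l=\pi_l(y)-\min_i\pi_i(y)$. This differs from $c_l$ by an affine function of $x^l$, vanishes exactly at the nodes of the cell, and satisfies $\big|\bar c_l-|y-x^l|^2\big|\le\frac32$.

Choose an affinely independent set $\tau$ of $d+1$ nodes of the cell, a node $i_0\in\tau$, and any node $l\notin\tau$ in $\mathbb B(x,R)$. Let $F$ join $i_0$ to the other $d+1$ nodes. By (2.7) with all $y_{li}=0$,

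$$\epsilon\le|L_F(\bar c)|=|\nu_{li_0}|\,\bar c_l.$$

Hence $\bar c_l\ge\epsilon$. The cell is therefore the simplex $\tau$, the numbers $\bar c_l$ agree with (2.4), and the second estimate follows.

We also obtain $|\nu_{li_0}|\ge1/C$, so the barycentric coordinates $\varphi_i^\tau(x^l)$ are bounded for all nodes in $\mathbb B(x,R)$. The convex hull of these nodes contains $\mathbb B(x,1)$, since otherwise some closed unit ball inside $\mathbb B(x,4)$ would contain no node. This gives the first estimate. □

We can now prove the main result.

**Theorem 2.9** (convex schemes of least overlap). *Under Assumption 2.1, let $r\in\{0,\dots,d\}$. There are a shape-regular triangulation $T$ of the nodes and a convex scheme $\tilde p$ on $\mathbb R^d$ with the following properties. Here $\Sigma$ is the union of the faces of $T$ of dimension $d-r-1$, which is empty if $r=d$, and $K$, $K_j$ depend only on $d$, $\theta$ and $j$.*

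(a) *$N(\tilde p)\le d+1+r$, and $\tilde p_i$ vanishes outside $\mathbb B(x^i,20h)$.*

(b) *Each $\tilde p_i$ is Lipschitz, is $C^\infty$ off $\Sigma$, and satisfies there*

$$|\nabla^j\tilde p_i(x)|\le K_jh^{-1}\min\{h,\operatorname{dist}(x,\Sigma)\}^{1-j}\qquad(j\ge1).$$

*It belongs to $W^{s,q}(\mathbb R^d)$ whenever $r=d$ or $(s-1)q<r+1$. If $r<d$, then $\tilde p_i(x^l)=\delta_{il}$.*

(c) *For $1\le t\le\infty$ and all coefficients $(u_i)\in\ell^t$,*

$$K^{-1}h^{d/t}\|(u_i)\|_{\ell^t}\le\Big\|\sum_iu_i\tilde p_i\Big\|_{L^t}\le Kh^{d/t}\|(u_i)\|_{\ell^t}. \tag{2.9}$$

(d) *For $u\in C^2(\mathbb R^d)$ and $u^h=\sum_iu(x^i)\tilde p_i$,*

$$\|u-u^h\|_\infty+h\|\nabla(u-u^h)\|_\infty\le Kh^2\|\nabla^2u\|_\infty.$$

*Proof.* For $r=0$, the hat functions of Proposition 2.8 have these properties. Let $r\ge1$. We take $\beta$ large in terms of $d$ and $\theta$. The constants $K$, $K_j$ may depend on $\beta$.

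*Step 1: the prior.* Let $\delta(x)$ be the $(d+1-r)$th largest of the numbers $\varphi_i(x)$. It is Lipschitz with constant $C$, and $\Sigma=\{\delta=0\}$. We need functions $\rho_i$, smooth off $\Sigma$, such that

$$\rho_i\asymp\varphi_i+\delta,\qquad|\nabla^j\rho_i|\le C_j\rho_i\delta^{-j}. \tag{2.10}$$

If $r=d$, then $\delta\asymp1$ and we take $\rho_i=1$.

If $r<d$, let $\Sigma_i=\{\varphi_i+\delta=0\}$. We claim that $\operatorname{dist}(x,\Sigma_i)\asymp\varphi_i(x)+\delta(x)$. The Lipschitz bounds give one inequality. For the other, take the $d-r$ vertices with the largest barycentric coordinates at $x$, and discard $i$ if it is among them. The remaining weight, carried by all other vertices, is at most $\varphi_i+(r+1)\delta$. Moving it to one of the chosen vertices produces a point of $\Sigma_i$ within $4(\varphi_i+(r+1)\delta)$ of $x$. If no chosen vertex is left, then $\varphi_i+(r+1)\delta\ge1$, and any vertex other than $i$ will do. The same argument gives $\operatorname{dist}(x,\Sigma)\asymp\delta(x)$.

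Let $\rho_i$ be the regularized distance to $\Sigma_i$ [17, Chapter VI, Theorem 2]. It is smooth off $\Sigma_i$, is comparable to the distance, and satisfies $|\nabla^j\rho_i|\le C_j\rho_i^{1-j}$, with constants independent of the set. This gives (2.10).

For $x\notin\Sigma$, define $p$ by (1.4) with the prior

$$m_i(x)=\rho_i(x)\,e^{-\beta\pi_i(x)}.$$

All series converge locally uniformly with their derivatives, and $\ln Z$ is strictly convex and coercive in $\lambda$. So $p$ is a smooth convex scheme off $\Sigma$.

Fix $x\notin\Sigma$ and a $d$-simplex $\tau$ containing it. Let $A\subset\tau$ consist of $d+1-r$ vertices with the largest values $\varphi_i(x)$. Then

$$\rho_i\asymp\varphi_i\ge\delta\quad(i\in A),\qquad \rho_i\asymp\delta\ge\varphi_i\quad(i\notin A). \tag{2.11}$$

Put $z_i=p_i/\rho_i$. Then $\ln z_i=\Lambda(x^i)-\beta\bar c_i$ for an affine function $\Lambda$. Equivalently, $z_i$ is proportional to $e^{-\beta\pi_i(\mu)}$, where $\mu=x-\lambda/(2\beta)$.

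*Step 2: closeness to the hat functions.* Let $E=\sum_lp_l\bar c_l$. As in Theorem 2.6, linear precision and (2.8) give $\sum_i|p_i-\varphi_i|\le CE$. Since $p$ and $\varphi$ both reproduce $\Lambda$,

$$\beta E=\sum_i(\varphi_i-p_i)\ln z_i.$$

We bound three kinds of terms, using (2.11).

- For $i\in A$, we have $(\varphi_i-p_i)\ln(p_i/\varphi_i)\le0$. The term is thus at most $(\varphi_i-p_i)\ln(\varphi_i/\rho_i)\le CE$.
- For $i\in\tau\setminus A$, the term equals $\rho_i(\varphi_i/\rho_i-z_i)\ln z_i$. The function $(v-z)\ln z$ is bounded above for $0\le v\le C$ and $z>0$, so the term is at most $C\delta$.
- For $l\notin\tau$, apply $-z\ln z\le vz+e^{-v}$ with $v=\beta\bar c_l/2$. The term is at most $\frac12\beta p_l\bar c_l+C\delta e^{-\beta\bar c_l/2}$.

By (2.8) and separation, $\sum_{l\notin\tau}e^{-\beta\bar c_l/2}\le C$ for $\beta\ge1$. Hence $\beta E\le\frac12\beta E+CE+C\delta$. For large $\beta$,

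$$E\le C\delta/\beta,\qquad z_i\asymp1\quad(i\in A),\qquad z_l\le C\quad(l\in I). \tag{2.12}$$

For $i\in A$, it follows that $\pi_i(\mu)\le\min_l\pi_l(\mu)+C/\beta\le\frac32$. So $|\mu-x^i|\le2$, and $\mu$ is within $6$ of every point of $\tau$. In particular $\pi_i(\mu)\le36$ for all $i\in\tau$, and therefore

$$p_i\ge C^{-1}e^{-37\beta}\delta\qquad(i\in\tau). \tag{2.13}$$

Call a node $l$ *far* if $|x^l-x|>20$. For such a node and $i\in\tau$, we have $\pi_l(\mu)-\pi_i(\mu)\ge|x^l-x|^2/4$ and $\rho_l\le C\rho_i$. Since $\gamma^\tau_{li}=p_l\varphi_i^\tau(x^l)/p_i$,

$$|\gamma^\tau_l|\le C|x^l-x|\,e^{-\beta|x^l-x|^2/4}\qquad(l\text{ far}). \tag{2.14}$$

*Step 3: the overlap.* Let $n_R$ bound the number of nodes in a ball of radius $R$, and define $\eta$ by $n_R\sqrt{2\eta}=\frac18$. It does not depend on $\beta$. By Lemma 2.4(a) and (2.14), for large $\beta$,

$$\sum_{l\text{ far}}\sqrt{\sigma_l}\le\min\{\tfrac18,\sqrt\eta\}.$$

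So (2.2) holds and no far node is retained. Define $\tilde p$ by (1.6) off $\Sigma$, and put $\tilde p=\varphi$ on $\Sigma$. This is a convex scheme with the stated supports, and it is smooth off $\Sigma$. Since $\tilde p_l\le\frac32p_l$, linear precision and (2.12) give

$$\sum_i|\tilde p_i-\varphi_i|\le C\delta/\beta. \tag{2.15}$$

In particular, $\tilde p$ is continuous on $\mathbb R^d$.

For $i\in A$ and $l\notin A$, we have $|\gamma^\tau_{li}|\le CE/p_i\le C/\beta$. Apply Lemma 2.4(b), with $I_0$ the set of nodes that are not far. Let $l\notin B$ be retained, with partner $i$. Then $\gamma^B_{li}=\alpha p_l/p_i$, where $\alpha$ is the coefficient of $a_i$ in the expansion of $a_l$ in $(a_{i'})_{i'\in B}$. Neither $l$ nor $i$ is in $A$, so $\rho_l\asymp\rho_i$. By (2.3),

$$|\ln(z_l/z_i)+y_{li}|\le C,\qquad y_{li}=\ln|\alpha|\in Y_{li}.$$

By (2.12), the same inequality holds with $y_{li}=0$ for any two nodes of $A$.

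Suppose that $r+1$ nodes outside $B$ are retained. Join each to its partner, and add the $d-r$ edges of a spanning tree of $A$. These $d+1$ edges form a forest. Lemma 2.5(b) and (2.7) give $\beta\epsilon\le C$, which is false for large $\beta$. Hence at most $d+1+r$ nodes are retained, and (a) is proved.

*Step 4: derivatives.* Fix $x_0\notin\Sigma$ in a $d$-simplex $\tau$. Put $\delta_0=\delta(x_0)$ and $x=x_0+\delta_0\xi$. Let

$$\varphi^\tau=(\varphi_i^\tau)_{i\in\tau},\qquad\alpha_l=\varphi^\tau(x^l),\qquad P=\operatorname{diag}(p_i(x_0))_{i\in\tau}.$$

By (2.13), $\|P^{-1}\|\le K/\delta_0$. Write $\Lambda=v\cdot\varphi^\tau$. The vector $v(\xi)$ is determined by the constraints

$$\sum_l\hat b_l=P^{-1}\varphi^\tau(x),\qquad\hat b_l=\rho_l(x)\,e^{\alpha_l\cdot v-\beta\bar c_l}P^{-1}\alpha_l. \tag{2.16}$$

All estimates below are at $\xi=0$, where $\hat b_l=\gamma^\tau_l$. By (2.12)–(2.14), $|\hat b_l|\le Ke^{-|x^l-x_0|}$ for all $l$. By (2.10), the partial derivatives of $\hat b_l$ of order $j$ in $(\xi,v)$ are bounded by $K_j(1+|x^l-x_0|)^j|\hat b_l|$. The right side of (2.16) is affine in $\xi$, with bounded gradient.

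The Jacobian of the left side with respect to $v$ is $P^{-1}(P+H)$, where

$$H=\sum_{l\notin\tau}p_l\alpha_l\alpha_l^T\ge0,\qquad\|H\|\le CE\le C\delta_0.$$

Its inverse is $\mathrm{Id}-(P+H)^{-1}H$, of norm at most $1+\|P^{-1}\|\|H\|\le K$. Repeated implicit differentiation therefore bounds the $j$th derivatives of $v(\xi)$ by $K_j$. The total derivatives of the $\hat b_l$ are then bounded by $K_je^{-|x^l-x_0|/2}$.

The quantities $\chi_l$ and $w_l$ may be computed from the $\hat b_l$. In these coordinates $G\ge\mathrm{Id}$ and $G_\chi\ge\frac{15}{16}\mathrm{Id}$, so their $\xi$-derivatives are bounded as well. Far nodes do not contribute to $\tilde p$ near $x_0$. For the other nodes $l\notin\tau$, we obtain

$$|\nabla^j\tilde p_l(x_0)|\le K_j\,p_l(x_0)\,\delta_0^{-j}\le K_j\delta_0^{1-j}.$$

For $i\in\tau$ and $j\ge1$, the same final bound follows from the identity

$$\tilde p_i=\varphi_i^\tau-\sum_{l\notin\tau}\varphi_i^\tau(x^l)\,\tilde p_l.$$

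This proves the estimate in (b).

If $r<d$, then $\Sigma$ is a locally finite union of simplices of codimension $r+1\ge2$. So $\delta^{(1-s)q}$ is locally integrable when $(s-1)q<r+1$. Almost every line parallel to an axis misses $\Sigma$, and integration by parts along such lines shows that the classical derivatives of order at most $s$ are weak derivatives. The nodes lie in $\Sigma$, where $\tilde p=\varphi$. This completes (b).

*Step 5: stability and accuracy.* The hat functions satisfy (2.9) with a constant $C$, by shape regularity. By (2.15) and the bounded supports,

$$\Big\|\sum_iu_i(\tilde p_i-\varphi_i)\Big\|_{L^t}\le\frac C\beta\|(u_i)\|_{\ell^t}.$$

So (c) holds for large $\beta$. For (d), subtract from $u$ its linear Taylor polynomial at the point considered, and use (1.2), (a), and (b) with $j=1$. □

**Corollary 2.10** (least overlap). *Among local families on $\mathbb R^d$ with precision $1$ and members in $W^{s,q}_{\rm loc}$, the least overlap is (1.3). Among those with members in $C^1$, or in $C^\infty$, it is $2d+1$. Each value is attained by a convex scheme on every node set satisfying Assumption 2.1.*

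*Proof.* Combine Theorem 2.2 with Theorem 2.9, taking $r=\min\{d,\lfloor(s-1)q\rfloor\}$ or $r=d$. □

A convex scheme is the maximum-entropy scheme for the prior equal to itself. The corollary thus also gives the least overlap within the class of [19]. For higher precision, we apply the same thinning to moving least squares [12].

**Theorem 2.11** (higher precision). *Under Assumption 2.1, let $k\ge1$. There are functions $p_i\in C^\infty(\mathbb R^d)$, not necessarily non-negative, with overlap $n_k+d$, such that $\sum_if(x^i)p_i=f$ for every polynomial $f$ of degree at most $k$. They vanish outside $\mathbb B(x^i,Kh)$, satisfy $|\nabla^jp_i|\le K_jh^{-j}$ and (2.9), and for $u\in C^{k+1}(\mathbb R^d)$,*

$$\Big\|\nabla^j\Big(u-\sum_iu(x^i)p_i\Big)\Big\|_\infty\le Kh^{k+1-j}\|\nabla^{k+1}u\|_\infty\qquad(0\le j\le k).$$

*The constants depend only on $d$, $\theta$, $k$ and $j$. No local $C^k$ family with precision $k$ has smaller overlap.*

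*Proof.* The last assertion is Theorem 2.2(a). Fix a set of $n_k$ points in the unit ball that is unisolvent for polynomials of degree $k$. Small perturbations of it have uniformly bounded Lagrange polynomials. Dilate it by a large factor $R_0=R_0(d,k)\ge1$, center it at $x$, and replace each point by a nearest node. This gives a unisolvent set $\tau\subset\mathbb B(x,2R_0)$ of nodes whose Lagrange polynomials have bounded coefficients in powers of $y-x$.

Take $R=3R_0$ and the weights of Proposition 2.7. Apply (1.5) to $b_i=z_ia_i$, where $z_i=e^{-\beta\pi_i(x)}$. For $|x^l-x|>R$,

$$|\gamma_l^\tau|\le C|x^l-x|^ke^{-\beta|x^l-x|^2/2}.$$

Choose $\eta$ and then $\beta$ as in Step 3 above. Then (2.2) holds, and all retained nodes lie in $\mathbb B(x,R)$. Define

$$p_i(x)=\chi_iz_i^2\,a_i^TG_\chi^{-1}a(x).$$

Clearly $\sum_ip_ia_i=a(x)$. Apply Lemma 2.4(b) with $A=\emptyset$ and $I_0$ the nodes in $\mathbb B(x,R)$. If $d+1$ nodes outside $B$ were retained, the edges to their partners would form a forest, and Lemma 2.5(b) would contradict (2.7) for large $\beta$. So the overlap is at most $n_k+d$.

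In the monomial basis centered at a point $x_0$, we have $G(x_0)\ge K^{-1}\mathrm{Id}$, and the derivatives of $b_l$ at $x_0$ are bounded by $K_je^{-|x^l-x_0|}$. This gives the derivative bounds. Taylor's formula then gives the error bounds.

At $x=x^i$ and for $l\ne i$,

$$|p_l(x^i)|=\chi_l\frac{z_l}{z_i}\,|b_l^TG_\chi^{-1}b_i|\le2e^{-\beta\theta^2/2}.$$

Also $\sum_lp_l=1$. Taking $\beta$ large and using the gradient bound, we obtain $\sum_l|p_l-\delta_{li}|\le1/(2n_{R+1})$ on disjoint balls $\mathbb B(x^i,1/K)$. On the $i$th ball, $\sum_lu_lp_l$ differs from $u_i$ by at most $\max|u_l|/(2n_{R+1})$, the maximum being over the nodes in $\mathbb B(x^i,R+1)$. Taking $\ell^t$ norms over $i$ gives the lower bound in (2.9). The upper bound follows from the bounded supports. □

## 3. Examples.

The table compares the least overlaps with those of familiar schemes. Except in the rows marked quadratic, only linear precision is required.

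| Scheme or regularity | $d=2$ | $d=3$ | $d\ge2$ |
|---|---|---|---|
| Linear finite elements | 3 | 4 | $d+1$ |
| Least overlap in $W^{2,1}$ | 4 | 5 | $d+2$ |
| Least overlap in $H^2$ | 5 | 6 | $d+3$ |
| Least overlap in $C^1$ or $C^\infty$ | 5 | 7 | $2d+1$ |
| Least overlap in $C^\infty$, quadratic precision | 8 | 13 | $n_2+d$ |
| Slightly mollified hat functions on the Freudenthal triangulation | 7 | 15 | $2^{d+1}-1$ |
| Quadratic tensor-product B-splines | 9 | 27 | $3^d$ |

The one-dimensional case can be seen in closed form. On the nodes $-1,0,1$, every convex scheme has the form

$$p_{\pm1}=\tfrac12(g(x)\pm x),\qquad p_0=1-g(x),\qquad|x|\le g(x)\le1.$$

The hat functions correspond to $g=|x|$. Rounding the corner of $g$ makes three functions nonzero near the middle node. In higher dimensions, rounding by convolution brings in every neighbor of a vertex. Thinning avoids this by exchanging the neighbors a few at a time.

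The choice $r=d-1$ in Theorem 2.9 gives non-negative cardinal basis functions that are $C^\infty$ away from the nodes and have overlap $2d$. For $d=3$, they belong to $H^2$ and have overlap six, which is optimal in that class.

Some breaking of symmetry, which is the role of the generic weights, is necessary. Take the nodes $\mathbb Z^d$, and a continuous convex scheme that is invariant under the reflections $x_j\mapsto1-x_j$. The maximum-entropy scheme for a radial prior of common width is of this kind. These reflections fix the point $(\frac12,\dots,\frac12)$, and each node has an orbit of $2^d$ nodes. The overlap is therefore at least $2^d$, which exceeds $2d+1$ for $d\ge3$.

We close with the limits of these results. The proofs give a large value of $\beta$ and large derivative constants, and we have not tested the schemes numerically. The weights are chosen for a fixed node set. The estimates that are uniform in $h$ concern nodes that fill $\mathbb R^d$, whereas the constants of Theorem 2.6, which reaches the boundary, depend on the nodes. Finally, for $k\ge2$, $s>k$ and $(s-k)q<d$, we do not know whether the bound in Theorem 2.2(b) is attained.

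## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, Hoboken, NJ, 2016.

[2] M. Arroyo and M. Ortiz, *Local maximum-entropy approximation schemes: a seamless bridge between finite elements and meshfree methods*, International Journal for Numerical Methods in Engineering, 65 (2006), pp. 2167–2202.

[3] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra and its Applications, 139 (1990), pp. 165–170.

[4] T. Blu, P. Thévenaz, and M. Unser, *MOMS: maximal-order interpolation of minimal support*, IEEE Transactions on Image Processing, 10 (2001), pp. 1069–1080.

[5] J.-D. Boissonnat, R. Dyer, and A. Ghosh, *A probabilistic approach to reducing algebraic complexity of Delaunay triangulations*, in Algorithms – ESA 2015, Springer, 2015.

[6] C. de Boor and K. Höllig, *Minimal support for bivariate splines*, MRC Technical Summary Report 2918, University of Wisconsin–Madison, 1986.

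[7] S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello, and S.-H. Teng, *Sliver exudation*, Journal of the ACM, 47 (2000), pp. 883–904.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[9] A. Goujon, S. Aziznejad, A. Naderi, and M. Unser, *Shortest-support multi-spline bases for generalized sampling*, arXiv:2012.08954, 2021.

[10] D. C. Hoaglin and R. E. Welsch, *The hat matrix in regression and ANOVA*, The American Statistician, 32 (1978), pp. 17–22.

[11] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, NJ, 1941.

[12] P. Lancaster and K. Salkauskas, *Surfaces generated by moving least squares methods*, Mathematics of Computation, 37 (1981), pp. 141–158.

[13] D. Millán, N. Sukumar, and M. Arroyo, *Cell-based maximum-entropy approximants*, Computer Methods in Applied Mechanics and Engineering, 284 (2015), pp. 712–731.

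[14] K. A. Mountris, G. C. Bourantas, D. Millán, G. R. Joldes, K. Miller, E. Pueyo, and A. Wittek, *Cell-based maximum entropy approximants for three-dimensional domains: application in large strain elastodynamics using the meshless total Lagrangian explicit dynamics method*, arXiv:1905.04929, 2019.

[15] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bulletin of the American Mathematical Society, 71 (1965), pp. 619–622.

[16] C. Peco, D. Millán, A. Rosolen, and M. Arroyo, *Efficient implementation of Galerkin meshfree methods for large-scale problems with an emphasis on maximum entropy approximants*, Computers & Structures, 150 (2015), pp. 52–62.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[18] N. Sukumar, *Construction of polygonal interpolants: a maximum entropy approach*, International Journal for Numerical Methods in Engineering, 61 (2004), pp. 2159–2181.

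[19] N. Sukumar and R. J-B Wets, *Deriving the continuity of maximum-entropy basis functions via variational analysis*, SIAM Journal on Optimization, 18 (2007), pp. 914–925.

[20] B. White, *Homotopy classes in Sobolev spaces and the existence of energy minimizing maps*, Acta Mathematica, 160 (1988), pp. 1–17.
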